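# Lower Bounds for the Approximation of Discrete and Orbital Koopman Operators along Orbits of Positive Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurdila et al. bound the error of kernel approximations of Koopman operators by powers of the fill distance of samples taken along an orbit. On a closed $d$-dimensional manifold, these bounds have optimal order in the number $n$ of samples exactly when the fill distance is $O(n^{-1/d})$. This paper shows that positive entropy rules this out for typical orbits. Let $f$ be a $C^2$ map of the manifold and $\mu$ an ergodic invariant measure of positive entropy. For $\mu$-almost every orbit, the balls of radius $Rn^{-1/d}$ about the first $n$ samples asymptotically leave at least as much volume uncovered as balls about $n$ independent samples from $\mu$. No mixing or uniform hyperbolicity is assumed. It follows that $n^{1/d}$ times the fill distance tends to infinity. If $f$ is onto, the worst-case error of every method over a Sobolev ball, in the uniform norm or a pullback Sobolev norm, then exceeds the optimal order by a factor that tends to infinity. Examples show that the volume bound is attained, that no rate of divergence holds for all such $\mu$, and that systems of zero entropy can be optimal.

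**Keywords** Koopman Operator · Orbital Koopman Operator · Fill Distance · Entropy · Lower Bounds

**Mathematics Subject Classification (2020)** 37 · 41

## 1 Introduction

We derive lower bounds for approximations of Koopman operators that are built from the samples $\Omega_n=\{x,f(x),\dots,f^{n-1}(x)\}$ of one orbit on a closed manifold $M$. Kurdila et al. [1] give upper bounds in terms of the fill distance $h_{\Omega_n,M}$. How fast this distance decays is decided by the dynamics. Our principal result is that, for a $C^2$ system with an ergodic measure of positive entropy, a typical orbit never fills $M$ at the optimal rate.

Sections 1.1 and 1.2 explain the question, and Section 1.3 discusses earlier work. The method and the results are outlined in Sections 1.4 and 1.5. Section 2 fixes notation, and Section 3 proves two lemmas about the dynamics. The lower bounds are established in Sections 4 and 5. Section 6 contains examples and Section 7 concludes. The ergodic theorems that we quote are stated in Appendix A.

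### 1.1 Motivation

Chaos helps when a system must be identified from one trajectory, since a chaotic orbit explores a large set [2]. Determinism can also help, since an orbit of a suitable translation of the torus is spread more evenly than a random sample. One may ask whether a smooth system can have both advantages. A rapidly mixing system is expected to imitate random sampling. But positive entropy is compatible with slow mixing, with no mixing at all, and with neutral directions that might serve as a clock and space out the visits to each small ball.

### 1.2 The Role of the Fill Distance in Koopman Theory

The Koopman operator of $f:M\to M$ is $U_fg=g\circ f$. Suppose that a kernel has a native space equivalent to $W^{t,2}(M)$, with $t>d/2$. Let $P_{\Omega_n}$ be kernel interpolation on $\Omega_n$, and put $U_f^ng=(P_{\Omega_n}g)\circ f$. When the fill distance is small, Theorems 5 and 3 of [1] give

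$$\|U_fg-U_f^ng\|_{C(M)}\lesssim h_{\Omega_n,M}^{t-d/2}\|g\|_{W^{t,2}},\qquad \|U_fg-U_f^ng\|_{f^*(W^{s,2})}\lesssim h_{\Omega_n,M}^{t-s}\|g\|_{W^{t,2}} \tag{1}$$

for integers $s$ with $d/2<s<t$. Any $n$ points have fill distance $\gtrsim n^{-1/d}$, and well-spread points attain this order. The best rates that (1) can deliver are therefore

$$n^{-(t-d/2)/d}\qquad\text{and}\qquad n^{-(t-s)/d}. \tag{2}$$

### 1.3 Broader Issues and Open Questions

#### 1.3.1 Most Relevant Recent Work

Fill distance bounds for kernel extended dynamic mode decomposition are developed further in [3]. Recent finite-data upper bounds treat independent samples [4] and samples from an ergodic trajectory [5]. That the fill distance controls worst-case Sobolev recovery from below is well known, see [6]. For independent uniform samples it has order $(\log n/n)^{1/d}$ [7].

For orbits, the results that we know require quantitative mixing or a Markov structure. Poisson laws for visits to small balls are proved for systems modeled by Young towers in [8, 9], and cover times are studied in [10]. An almost sure Poisson law for independent digits is due to Peres and Weiss, see [11].

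The closest earlier result is the *law of series* of Downarowicz and Lacroix [12], which assumes only ergodicity and positive entropy. For a process with a finite alphabet, it says that most long cylinders $C$ are hit by time $T/\mu(C)$ with probability at most $1-e^{-T}+o(1)$. The principle that entropy forbids evenly spaced visits is theirs. Their theorem averages over the initial condition, and it concerns cylinders. These need not resemble balls when the Lyapunov exponents differ or vanish, so the theorem does not control a fill distance. Theorem 1 below is an almost sure counterpart for balls.

#### 1.3.2 Open Questions

These results leave two questions. Can a smooth system of positive entropy attain the rates (2) along typical orbits? Can it at least cover more volume at the scale $n^{-1/d}$ than independent sampling does? We answer both in the negative.

### 1.4 Strategy of this Paper

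We add a little Gaussian noise to the orbit and compare it with a reference process made of independent blocks. Pesin's entropy formula implies that sufficiently rare events of the reference process do not occur for the noisy orbit. This step combines the idea of Ruelle's inequality [13] with a change of measure in the style of Barron's coding lemma [14].

In the reference process, most samples can be slid far along an expanding direction with almost no change in their conditional law. Outside an exponentially rare event, the slides hardly affect the uncovered volume. Long independent slides produce Poisson statistics, an idea that goes back to Dobrushin [15]. The search for an exponential bound was suggested by the theorem that a random walk is exponentially unlikely to cover a graph in linear time [16, 17], although we do not use that theorem.

### 1.5 A Review of the New Results

Let $f$ be $C^2$, and let $\mu$ be ergodic with positive entropy. Write $\rho$ for the density of the absolutely continuous part of $\mu$, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. Theorem 1 states that, for $\mu$-almost every $x$ and all $R>0$,

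$$\liminf_{n\to\infty}\operatorname{vol}\{y\in M: d_M(y,\Omega_n)>Rn^{-1/d}\}\ \ge\ \int_M e^{-\omega_dR^d\rho(y)}\,dy .$$

The right side is the limit of the mean uncovered volume for independent samples from $\mu$.

Theorem 2 deduces that $n^{1/d}h_{\Omega_n,M}\to\infty$, even after $o(n)$ samples are added at will. For $f$ onto, Theorem 3 shows that no method attains the rates (2), even along a subsequence. Theorem 4 treats the orbital Koopman operator, for $\mu$ of full support and a fixed sampling step.

## 2 Definitions and Background

### 2.1 Notation and Symbols

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. We embed it isometrically in some $\mathbb R^N$. The geodesic distance is $d_M$ and the Euclidean norm is $|\cdot|$. Integrals with no measure indicated are over $M$ with respect to volume. We write $a\lesssim b$ when $a\le Cb$ with $C$ independent of the samples and the observable. The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

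For $R>0$ put

$$r=n^{-1/d},\qquad T=\omega_dR^d,\qquad \psi_z(y)=\mathbf 1\{|y-z|\le Rr\}\quad(y\in M,\ z\in\mathbb R^N).$$

At scale $r$, the manifold is a graph of slope $O(r)$ over a tangent plane. Hence, uniformly in $z\in\mathbb R^N$ and for large $n$,

$$n\int\psi_z\le T+o(1)\le 2T. \tag{3}$$

Uniformly in $z\in M$ and $z'\in\mathbb R^N$, we also have

$$n\int|\psi_z-\psi_{z'}|\le C_{d,R}\,|z-z'|/r+o(1). \tag{4}$$

Indeed, if $|z-z'|\le Rr$, the integrand is supported in the shell about $z$ with radii $Rr\pm|z-z'|$. Otherwise (3) applies.

### 2.2 Pullback Spaces and Minimal Errors

As in [1], the pullback norm for a map $\gamma$ into $M$ is

$$\|v\|_{\gamma^*(W^{s,2})}=\inf\{\|u\|_{W^{s,2}(M)}: u\circ\gamma=v\}.$$

For a finite set $Z\subset M$, define

$$\mathcal E(Z)=\inf_{\mathcal A}\ \sup_{\|g\|_{W^{t,2}(M)}\le1}\ \sup_M\big|U_fg-\mathcal A(g|_Z)\big|.$$

Define $\mathcal E_s(Z)$ in the same way with the norm of $f^*(W^{s,2})$. The infimum is over all maps $\mathcal A$, which may be nonlinear and may use full knowledge of $f$. For $Z=\Omega_n$ these include $U_f^n$ and the data-driven approximation $P_{\Omega_n}((P_{\Omega_n}g)\circ f)$ of [1].

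## 3 Dynamical Systems and Samplings

Our standing hypothesis is the following.

**(H)** *The map $f:M\to M$ is $C^2$, and $\mu$ is an ergodic $f$-invariant Borel probability measure with entropy $\mathfrak h>0$.*

The map need not be invertible.

### 3.1 Samplings and Fill Distances

For an initial condition $x$, let $\xi_k=f^k(x)$ and $\Omega_n=\{\xi_0,\dots,\xi_{n-1}\}$. The fill distance of a set $Z$ and the uncovered volume of the orbit are

$$h_{Z,M}=\max_{y\in M}d_M(y,Z),\qquad V_n(x,R)=\operatorname{vol}\{y:d_M(y,\Omega_n)>Rr\}.$$

The first lemma says that quick returns are rare. Its proof is a known use of the Ornstein–Weiss theorem, compare [18].

**Lemma 1** *Assume (H), and let $\ell=\ell(n)=O(\log^2n)$. Call an index $k$ isolated if $|\xi_k-\xi_l|>\sqrt r$ for every $l\ge0$ with $0<|l-k|<\ell$. For almost every $x$, all but $o(n)$ of the indices $k<n$ are isolated.*

*Proof* Partition $M$ by a randomly translated cubical grid of $\mathbb R^N$. The $e^{-i}$-neighborhood of the faces has expected $\mu$-measure $O(e^{-i})$. For almost every translation, its measure is therefore $O(e^{-i/2})$. Fix such a partition $\mathcal P$, fine enough that $h_\mu(f,\mathcal P)>0$.

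By the Borel–Cantelli lemma, for almost every $x$ and all large $i$, the points $\xi_0,\dots,\xi_{i-1}$ avoid this neighborhood. Let $e^b\ge1$ be a Lipschitz constant of $f$. Every point within $e^{-(b+1)i}$ of $x$ then has the same $\mathcal P$-itinerary of length $i$ as $x$. By Theorem 8, this itinerary takes a time exponential in $i$ to recur. So there is $a_0(x)>0$ such that

$$|f^j(x)-x|>a\quad\text{whenever } a<a_0(x)\text{ and }1\le j\le\log^3(1/a).$$

Call $k$ *returning* if $|\xi_{k+j}-\xi_k|\le2\sqrt r$ for some $1\le j<\ell$. For large $n$, this forces $a_0(\xi_k)\le2\sqrt r$. Birkhoff's theorem, applied to the sets $\{a_0\le1/i\}$, shows that only $o(n)$ indices $k<n$ are returning.

If $k$ is neither isolated nor returning, some $l\in(k-\ell,k)$ satisfies $|\xi_l-\xi_k|\le\sqrt r$, and this $l$ is returning. Two such indices $k<k'$ cannot share the same $l$, since $k$ would then be returning. Thus there are $o(n)$ of these indices as well. ∎

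### 3.2 Growth of Derivatives

Let $\pi$ be the nearest point projection onto $M$. Fix a compactly supported $C^2$ map $F:\mathbb R^N\to\mathbb R^N$ that equals $f\circ\pi$ near $M$. Define functions on $\mathbb R^N$ by

$$A_j=DF^j,\qquad J_m=\tfrac12\log\det\sum_{j=0}^mA_j^{\mathsf T}A_j,\qquad \sigma_j=\tfrac12\log\sum_{i=0}^j\|A_i\|^2,$$

where $A_0=I$. For $x\in M$ and $j\ge1$, the matrix $A_j(x)$ equals $Df^j(x)$ on $T_xM$ and vanishes on the normal space.

**Lemma 2** *Assume (H), with $\mu$ absolutely continuous.*

*(a) We have $\int(J_m/m-\mathfrak h)_+\,d\mu\to0$ as $m\to\infty$.*

*(b) For any $B,\delta>0$ there is an integer $p\geq1$ with the following property. Let $\nu_m(x)$ be the proportion of $j\in\{1,\dots,m\}$ that fail to satisfy*

$$j>p\quad\text{and}\quad\|A_j(x)\|\ge Be^{\sigma_{j-p}(x)}.$$

*Then $\int\nu_m\,d\mu\le\delta$ for all large $m$.*

*Proof* (a) Complete the basis $v_1,\dots,v_d$ of Theorem 5 with normal vectors. Hadamard's inequality gives

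$$J_m\le\tfrac12\sum_{i=1}^d\log\sum_{j=0}^m|A_jv_i|^2.$$

Thus $\limsup J_m/m\le\sum_i\lambda_i^+$ almost everywhere, and this sum equals $\mathfrak h$ by Theorem 6. Since $J_m/m$ is uniformly bounded, (a) follows.

(b) Theorem 6 gives $\lambda:=\lambda_1>0$. By bounded convergence, $\epsilon_p:=\|\sigma_p/p-\lambda\|_{L^1(\mu)}\to0$. The chain rule gives

$$0\le\sigma_{i+p}-\sigma_i\le\sigma_p\circ f^i\quad\text{on }M.$$

Choose $x$ with law $\mu$ and $i$ uniformly in $\{1,\dots,m\}$, and put $W=(\sigma_{i+p}-\sigma_i)/p$. Then $\mathbb E(W-\lambda)_+\le\epsilon_p$, while telescoping gives $\mathbb EW\to\lambda$ as $m\to\infty$. It follows that $\limsup_m\mathbb E(\lambda-W)_+\le\epsilon_p$, and so

$$\limsup_{m\to\infty}\mathbb P\big(\sigma_{i+p}-\sigma_i<\lambda p/2\big)\le2\epsilon_p/\lambda. \tag{5}$$

Fix $p_0\ge2/\lambda$ such that $2\epsilon_p/\lambda<\delta/3$ for all $p\ge p_0$. Put $K=\sup e^{\sigma_{p_0}}$, and choose $p\ge p_0$ with $e^{\lambda p/2}\ge BK$.

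If $\sigma_{j+p_0}-\sigma_j\ge\lambda p_0/2\geq1$, then

$$e^{2\sigma_j}\le\sum_{i=1}^{p_0}\|A_{j+i}\|^2\le K^2\|A_j\|^2.$$

If also $j>p$ and $\sigma_j-\sigma_{j-p}\ge\lambda p/2$, we obtain $\|A_j\|\ge Be^{\sigma_{j-p}}$. By (5), for large $m$ these conditions fail with probability at most $2\delta/3+p/m\le\delta$. ∎

## 4 Approximations of the Koopman Operator $U_f$

### 4.1 The Volume Left Uncovered by an Orbit

**Theorem 1** *Assume (H), and let $\rho$ be the density of the absolutely continuous part of $\mu$. For $\mu$-almost every $x$ and every $R>0$,*

$$\liminf_{n\to\infty}V_n(x,R)\ \ge\ \int e^{-\omega_dR^d\rho}.$$

The proof occupies Sections 4.1.1 to 4.1.4.

#### 4.1.1 Reductions

By monotonicity and continuity in $R$, it suffices to treat one $R$ at a time.

Suppose that $\mu$ is not absolutely continuous. Then it gives positive mass to a compact set of volume zero. The union of the forward images of this set has volume zero because $f$ is Lipschitz, and it has full $\mu$-measure by ergodicity. Hence $\rho=0$. Given $\delta>0$, take a compact set $K$ of volume zero with $\mu(K)>1-\delta$. The balls about the samples in $K$ cover volume $o(1)$. By Birkhoff's theorem and (3), the other balls cover at most $2T\delta+o(1)$. Thus $V_n\to\operatorname{vol}M$, as required.

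From now on, $\mu$ is absolutely continuous. By (3), replacing $x$ with $f(x)$ changes $V_n$ by $O(1/n)$. So $\liminf V_n$ is invariant, and hence constant almost everywhere. It is therefore enough to show, for each $\delta\in(0,1/2)$, that

$$\liminf_{n\to\infty}V_n(x,R)\ge\int e^{-T\rho}-C\delta \tag{6}$$

on a set of positive measure. Here and below, $C$ depends only on $d$, $N$ and $R$.

We choose the parameters in the following order. Put

$$L=2R/\delta,\qquad B=L/\delta^3.$$

Take $p$ and $\nu_m$ from Lemma 2(b), applied with $2B$ and $\delta/4$. Put

$$c=\delta^4/(2p).$$

Then fix $m$ so large that

$$\int\nu_m\,d\mu\le\delta/4,\qquad\int(J_m/m-\mathfrak h)_+\,d\mu\le c/32,\qquad N/(2m)\le c/8.$$

By Birkhoff's theorem for $f^m$ and Markov's inequality, there is a set $X$ with $\mu(X)\ge1/2$ on which

$$\lim_{q\to\infty}\frac1q\sum_{i<q}\nu_m(\xi_{im})\le\delta,\qquad\lim_{q\to\infty}\frac1{qm}\sum_{i<q}J_m(\xi_{im})\le\mathfrak h+\frac c8. \tag{7}$$

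Finally, put $\varepsilon=\delta r$ and $\ell=m\lceil\log^2n\rceil$.

#### 4.1.2 The Reference Process

Cut $\{0,\dots,n-1\}$ into consecutive *blocks* of length $\ell$, the last one possibly shorter. An index that does not start a block can be written uniquely as $k=a+j$, with $a$ a multiple of $m$ and $1\le j\le m$. We call $a$ the *anchor* of $k$. It lies in the same block as $k$.

Define a law $Q$ for $Y=(Y_0,\dots,Y_{n-1})\in(\mathbb R^N)^n$ as follows. The blocks are independent, and the first entry of each is a standard Gaussian vector. Given $Y_0,\dots,Y_a$, the entries with anchor $a$ are

$$Y_{a+j}=F^j(Y_a)+\varepsilon\big(A_j(Y_a)\zeta_0+\zeta_j\big), \tag{8}$$

where $\zeta_0,\zeta_1,\dots$ are independent standard Gaussian vectors, drawn afresh for each anchor.

Let $k=a+j$ with $j>p$. Given $Y_0,\dots,Y_{k-p}$, the vector $\zeta_0$ is Gaussian with covariance

$$\Sigma=\Big(\sum_{i=0}^{j-p}A_i^{\mathsf T}A_i\Big)^{-1}\ge e^{-2\sigma_{j-p}}I,$$

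where all functions are evaluated at $Y_a$. So $Y_k$ is conditionally Gaussian with covariance $\varepsilon^2(I+A_j\Sigma A_j^{\mathsf T})$. Let $e_k$ be a unit eigenvector for the largest eigenvalue of this matrix, chosen as a Borel function of $Y_a$.

Call $k=a+j$ *free* if $j>p$ and $\|A_j(Y_a)\|\ge Be^{\sigma_{j-p}(Y_a)}$. Indices that start a block are not free. For a free index, the largest eigenvalue is at least $(\varepsilon B)^2$. A shift by $ure_k$ with $0\le u\le L$ therefore changes the conditional law of $Y_k$, in total variation, by at most

$$Lr/(\varepsilon B)=\delta^2. \tag{9}$$

For any sequence $Y$ and any free $k$, define functions on $M$ by

$$\alpha_k=\psi_{Y_k},\qquad\beta_k=\frac1L\int_0^L\psi_{Y_k+ure_k}\,du.$$

Set $\alpha_k=\beta_k=0$ if $k$ is not free. A line meets a ball of radius $Rr$ in length at most $2Rr$, so

$$0\le\beta_k\le\delta. \tag{10}$$

Put $\gamma_k^\theta=(1-\theta)\alpha_k+\theta\beta_k$. For a set $\Lambda$ of indices, define

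$$G_\Lambda=\int_0^1\prod_{l\notin\Lambda}(1-\gamma_l^\theta)\,d\theta,\qquad\Delta_\Lambda=\sum_{k\in\Lambda}\int(\alpha_k-\beta_k)\,G_\Lambda.$$

Let $\Delta(Y)$ be the mean of $\Delta_\Lambda$ when $\Lambda$ is a random union of blocks, each included independently with probability $\delta$.

**Lemma 3** *For large $n$, we have $Q(\Delta>4T\delta^2)\le e^{-cn}$.*

*Proof* Fix a union of blocks $\Lambda$. Let $\mathcal F_k$ be generated by the $Y_l$ with $l\le k$ or $l\notin\Lambda$. The function

$$\Gamma(z)=n\int\psi_zG_\Lambda$$

depends only on the blocks outside $\Lambda$, and it takes values in $[0,2T]$ by (3). We have $n\Delta_\Lambda=\sum_kW_k$, where

$$W_k=\mathbf 1\{k\in\Lambda,\ k\text{ free}\}\Big(\Gamma(Y_k)-\frac1L\int_0^L\Gamma(Y_k+ure_k)\,du\Big).$$

Each $W_k$ is $\mathcal F_k$-measurable, and $|W_k|\le2T$. If $k=a+j$ with $j>p$, then $e_k$ and the event that $k$ is free are $\mathcal F_{k-p}$-measurable. For all other $k$ we have $W_k=0$. Independence of the blocks and (9) thus give

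$$\mathbb E_Q[W_k\mid\mathcal F_{k-p}]\le2T\delta^2.$$

By Hoeffding's lemma, for $b>0$,

$$\mathbb E_Q[e^{bW_k}\mid\mathcal F_{k-p}]\le\exp(2T\delta^2b+2T^2b^2).$$

Iterate this bound, with $pb$ in place of $b$, along each residue class modulo $p$. Hölder's inequality over the $p$ classes yields

$$\mathbb E_Q\,e^{bn\Delta_\Lambda}\le\exp\big(n(2T\delta^2b+2pT^2b^2)\big).$$

By Jensen's inequality, the same bound holds for $\Delta$. Markov's inequality with $b=\delta^2/(2pT)$ gives the exponent $-n\delta^4/(2p)=-cn$. ∎

The exponent $c$ does not depend on $m$. This is what allowed us to choose $m$ after $c$.

#### 4.1.3 Comparison with the Orbit

Let $w_0,w_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, independent of $x$. The *noisy orbit* is $Y^n=(\xi_k+\varepsilon w_k)_{k<n}$. Almost surely,

$$\max_{k<n}|w_k|\le\log n\quad\text{for all large }n. \tag{11}$$

**Lemma 4** *For almost every $x\in X$, almost surely, $\Delta(Y^n)\le4T\delta^2$ for all large $n$.*

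*Proof* Let $\mathsf q$ be the density of $Q$, and let $\mathsf p_x$ be the density of $Y^n$ given $x$. We first bound $\log(\mathsf p_x/\mathsf q)$ at $Y=Y^n$.

The first entry of a block contributes at most $O(\log n)$. There are $O(n/\log^2n)$ blocks, so these entries contribute at most $o(n)$ in total.

For an anchor $a$, stack the vectors $u_j=(Y_{a+j}-F^j(Y_a))/\varepsilon$ into $u$, and the matrices $A_j(Y_a)$ into $A$. Here $j$ runs over the indices with anchor $a$. Under (8), the vector $u$ is centered Gaussian with covariance $I+AA^{\mathsf T}$. This matrix satisfies

$$\det(I+AA^{\mathsf T})=\det(I+A^{\mathsf T}A)\le e^{2J_m(Y_a)},$$

$$u^{\mathsf T}(I+AA^{\mathsf T})^{-1}u=\min_\zeta\big(|\zeta|^2+|u-A\zeta|^2\big).$$

For the noisy orbit, $\xi_{a+j}=F^j(Y_a-\varepsilon w_a)$. Taylor's formula and (11) give

$$u_j=-A_j(Y_a)w_a+w_{a+j}+O(\varepsilon\log^2n).$$

Take $\zeta=-w_a$. The entries with anchor $a$ then contribute at most $J_m(\xi_a)+\frac12|w_a|^2+o(1)$, uniformly in $a$. By (7) and the law of large numbers,

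$$\limsup_{n\to\infty}\frac1n\log\frac{\mathsf p_x(Y^n)}{\mathsf q(Y^n)}\le\mathfrak h+\frac c8+\frac N{2m}\le\mathfrak h+\frac c4. \tag{12}$$

Now fix an integer $i\ge1$. With the Bowen balls $\mathcal B_n$ of Theorem 7, put

$$K_n=\{x:\mu(\mathcal B_n(x,1/i))\le e^{-n(\mathfrak h-c/3)}\}.$$

Consider the event $E_{n,i}$, in the pair $(x,w)$, that

$$x\in K_n,\quad\max_{k<n}|\xi_k-Y^n_k|<\frac1{2i},\quad\mathsf p_x(Y^n)\le e^{n(\mathfrak h+c/3)}\mathsf q(Y^n),\quad\Delta(Y^n)>4T\delta^2.$$

For a fixed value of $Y^n$, the points $x$ that satisfy the first two conditions lie in the Bowen ball of radius $1/i$ about any one of them. They therefore have measure at most $e^{-n(\mathfrak h-c/3)}$. Fubini's theorem and Lemma 3 give

$$\mathbb P(E_{n,i})\le e^{n(\mathfrak h+c/3)}\,e^{-n(\mathfrak h-c/3)}\,Q(\Delta>4T\delta^2)\le e^{-cn/3}.$$

So almost surely, for each $i$, only finitely many $E_{n,i}$ occur. By Theorem 7, (11) and (12), for almost every $x\in X$ there is an $i$ for which the first three conditions almost surely hold for all large $n$. The fourth must then fail for all large $n$. ∎

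#### 4.1.4 Completion of the Proof

Fix a typical $x\in X$ and a typical noise sequence. All the objects of Section 4.1.2 are now evaluated at $Y^n$.

*Step 1: adding the noise.* The finitely many functions $\|A_j\|e^{-\sigma_{j-p}}$ are uniformly continuous. By (11), for large $n$, any of them that is at least $2B$ at $\xi_a$ is at least $B$ at $Y_a$. So by (7), at most $\delta n+o(n)$ indices are not free. Using (3) for those indices and (4) for the others, we get

$$\sum_k\int|\psi_{\xi_k}-\alpha_k|\le2T\delta+\frac{C\delta}n\sum_k|w_k|+o(1)\le C\delta+o(1).$$

Geodesic distance is at least Euclidean distance, so

$$V_n\ge\int\prod_k(1-\psi_{\xi_k})\ge\int\prod_k(1-\alpha_k)-C\delta-o(1). \tag{13}$$

*Step 2: sliding the samples.* Differentiating $\prod_k(1-\gamma_k^\theta)$ in $\theta$ gives

$$\int\prod_k(1-\beta_k)-\int\prod_k(1-\alpha_k)=\sum_k\int(\alpha_k-\beta_k)\,G_{\{k\}}. \tag{14}$$

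The definition of $\Delta$ gives

$$\frac{\Delta}\delta=\sum_k\int(\alpha_k-\beta_k)\,\mathbb E[G_\Lambda\mid k\in\Lambda]. \tag{15}$$

We compare these two sums. Let $k$ be isolated in the sense of Lemma 1, and let $y$ satisfy $\alpha_k(y)\ne\beta_k(y)$. Each $\gamma_l^\theta$ is supported within $O(r\log n)=o(\sqrt r)$ of $\xi_l$. Hence $\gamma_l^\theta(y)=0$ for every other index $l$ in the block of $k$. For each remaining block $I$, put

$$u_I=1-\prod_{l\in I}(1-\gamma_l^\theta(y)),\qquad\text{and let}\qquad\Pi(b)=\prod_I(1-bu_I).$$

The $\theta$-integrands of $G_{\{k\}}(y)$ and $\mathbb E[G_\Lambda(y)\mid k\in\Lambda]$ are $\Pi(1)$ and $\Pi(1-\delta)$, respectively.

For $0\le b\le1$, the number $-b\,\Pi'(b)$ is the probability that exactly one of a family of independent events with probabilities $bu_I$ occurs. It thus lies in $[0,1]$, and

$$0\le\Pi(1-\delta)-\Pi(1)\le2\delta.$$

By (3), we have $\int|\alpha_k-\beta_k|\le4T/n$, and by Lemma 1 only $o(n)$ indices are not isolated. So (14) and (15) differ by at most $8T\delta+o(1)$. Lemma 4 now gives

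$$\int\prod_k(1-\alpha_k)\ge\int\prod_k(1-\beta_k)-12T\delta-o(1). \tag{16}$$

*Step 3: convexity.* By (10), $1-\beta_k\ge e^{-(1+\delta)\beta_k}$. Let $v\ge0$ be continuous on $M$. The orbit is equidistributed for $\mu$, so (3) gives

$$\limsup_{n\to\infty}\sum_k\int\beta_ke^{-v}\le T\int e^{-v}\rho.$$

Apply the inequality $e^{-u}\ge e^{-v}(1+v-u)$ with $u=(1+\delta)\sum_k\beta_k$. It yields

$$\liminf_{n\to\infty}\int\prod_k(1-\beta_k)\ge\int e^{-v}(1+v-T\rho)-T\delta.$$

Let $v$ tend to $T\rho$ almost everywhere. By dominated convergence, the integral on the right tends to $\int e^{-T\rho}$. Together with (13) and (16), this proves (6) for almost every $x\in X$, and hence Theorem 1. ∎

### 4.2 Fill Distances and Rates of Convergence

**Theorem 2** *Assume (H). For $\mu$-almost every $x$, the following hold.*

*(a) If $Z_n\supseteq\Omega_n$ are any subsets of $M$ with $\#(Z_n\setminus\Omega_n)=o(n)$, then $n^{1/d}h_{Z_n,M}\to\infty$.*

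*(b) We have $n^{1/d}\min_{k<l<n}d_M(\xi_k,\xi_l)\to0$.*

*Proof* (a) Fix $R$. By (3), the balls of radius $Rr$ about the added points cover volume $o(1)$. By Theorem 1, $\liminf V_n>0$. So $h_{Z_n,M}>Rr$ for all large $n$.

(b) Suppose that the minimum distance exceeds $2Rr$ along a subsequence. The balls of radius $Rr$ are then disjoint, so $V_n\to\operatorname{vol}M-T$ along that subsequence. This contradicts Theorem 1, because $\int\rho\le1$ implies $\int e^{-T\rho}>\operatorname{vol}M-T$. ∎

**Theorem 3** *Assume (H), and suppose that $f$ is onto. Let $t>d/2$. For $\mu$-almost every $x$, all sets $Z_n$ as in Theorem 2(a), and all integers $s$ with $d/2<s<t$,*

$$n^{(t-d/2)/d}\,\mathcal E(Z_n)\to\infty,\qquad n^{(t-s)/d}\,\mathcal E_s(Z_n)\to\infty.$$

*Proof* We use the standard bump function argument. Write $h=h_{Z_n,M}$. Some open ball of radius $h$ contains no point of $Z_n$. In normal coordinates at its center, scale a fixed smooth bump to a radius that is a small fixed multiple of $h$. The resulting function $u$ vanishes on $Z_n$ and satisfies

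$$\|u\|_{C(M)}=1,\qquad\|u\|_{W^{s,2}}\gtrsim h^{d/2-s},\qquad\|u\|_{W^{t,2}}\lesssim h^{d/2-t}.$$

For noninteger $t$, the last bound follows by interpolation.

The observables $\pm u/\|u\|_{W^{t,2}}$ give the same data. Since $f$ is onto, composition with $f$ preserves the uniform norm, and $\|u\circ f\|_{f^*(W^{s,2})}=\|u\|_{W^{s,2}}$. The triangle inequality therefore gives $\mathcal E(Z_n)\gtrsim h^{t-d/2}$ and $\mathcal E_s(Z_n)\gtrsim h^{t-s}$. Now apply Theorem 2(a). ∎

The map $f$ is automatically onto when the samples are dense in $M$, which is the setting of Theorem 5 of [1].

## 5 Approximation of the Orbital Koopman Operator $\mathcal U_\phi$

Let $\{S(\tau)\}_{\tau\ge0}$ be a continuous semiflow on $M$, and let $\phi(\tau)=S(\tau)x$. The orbital Koopman operator of [1] is $\mathcal U_\phi g=g\circ\phi$. We sample at the times $k\tau_0$ for a fixed step $\tau_0>0$.

**Theorem 4** *Suppose that $f=S(\tau_0)$ and $\mu$ satisfy (H), and that $\mu$ has full support. Then Theorem 3 holds with $\mathcal U_\phi$ in place of $U_f$, when errors are measured uniformly over $\tau\ge0$ or in $\phi^*(W^{s,2})$.*

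*Proof* For almost every $x$, the range of $\phi$ is dense in $M$. A continuous function $u$ is then determined by $u\circ\phi$. Hence $\sup_{\tau\geq0}|u(\phi(\tau))|=\|u\|_{C(M)}$ and $\|u\circ\phi\|_{\phi^*(W^{s,2})}=\|u\|_{W^{s,2}}$. With these identities, the proof of Theorem 3 applies unchanged. ∎

## 6 Analytical Examples

All examples are on the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

*Example 1 (Positive entropy is needed)* Let $f(x)=x+\vartheta$, with $\vartheta$ badly approximable. The transference theorem [19, Chapter V] gives $h_{\Omega_n,M}\lesssim n^{-1/d}$ for every $x$. By (1), this system of zero entropy attains both rates in (2).

*Example 2 (Equality in Theorem 1)* Let $f(x)=2x$, and let $\mu$ be Lebesgue measure. We show that $V_n\to e^{-T}$ almost surely. This is a version for balls of the Peres–Weiss law.

Put $J=\lceil2\log_2n\rceil$ and $\ell=J^2$. Cut the indices into $\lfloor n/\ell\rfloor$ blocks of length $\ell$. Discard the remainder and the last $J$ indices of each block, and truncate the other samples to $J$ binary digits. This changes the uncovered volume by $o(1)$ and makes the blocks independent and identically distributed.

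Let $q(y)$ be the probability that a given block covers $y$. Each $\xi_k$ is uniform, so $q(y)\le(1+o(1))\ell T/n$. Each difference $\xi_k-\xi_l$ with $k\neq l$ is also uniform, so the balls of one block are disjoint with probability $1-O(\ell^2/n)$. Hence $\int q\ge(1-o(1))\ell T/n$, and $nq/\ell\to T$ in $L^1$.

The mean uncovered volume $\int(1-q)^{\lfloor n/\ell\rfloor}$ therefore tends to $e^{-T}$. One block changes the uncovered volume by at most $\ell T/n$. McDiarmid's inequality and the Borel–Cantelli lemma give almost sure convergence.

*Example 3 (Exceptional orbits exist)* Keep $f(x)=2x$, and write points with digits in $\{0,1\}^d$. Let $\mathsf b_j$ be a de Bruijn word that contains every word of length $j$. Its length is $2^{jd}+j-1\le2^{jd+1}$. Take the point with digit sequence $\mathsf b_1\mathsf b_2\mathsf b_3\cdots$. Its first $2^{jd+2}$ samples meet every closed dyadic cube of side $2^{-j}$, so $h_{\Omega_n,M}\lesssim n^{-1/d}$. Thus Theorem 2(a) does not extend to every orbit.

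*Example 4 (There is no universal rate of divergence)* Keep $f(x)=2x$, and let $\kappa(n)\to\infty$ be given. We construct an ergodic measure of positive entropy such that

$$\liminf_{n\to\infty}\ n\,h_{\Omega_n,M}^d/\kappa(n)=0\quad\text{almost surely.}$$

Choose $j_1<j_2<\cdots$ so that the numbers $n_i=2^{j_id+i+2}$ satisfy $2^{j_{i+1}d}\ge n_i$ and $\kappa(2n_i)\ge4^i$. Start with independent uniform digits and an independent uniform $2$-adic integer $z$. At stage $i=1,2,\dots$, consider each position $k$ for which $(z+k)\bmod n_i$ is less than the length of $\mathsf b_{j_i}$. Overwrite digit $k$ with the letter of $\mathsf b_{j_i}$ that has this index, counting from zero.

Stage $i$ touches a given digit with probability at most $2^{-i-1}$. So the digits stabilize, and each remains untouched with probability at least $1/2$. The resulting process is a factor of the product of an odometer and a Bernoulli shift, and is therefore ergodic. Conditioning on $z$ shows that its entropy is at least $\frac d2\log2$. The coding map is finite-to-one, so the corresponding measure $\mu$ on $\mathbb T^d$ has the same entropy.

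The stages after $i$ touch one of the first $2n_i$ digits with probability at most

$$\sum_{l>i}\frac{2^{j_ld+1}+2n_i}{n_l}\le2^{-i}.$$

Almost surely, for all large $i$, those digits thus contain an intact copy of $\mathsf b_{j_i}$. For $n=2n_i$ this gives $h_{\Omega_n,M}\le\sqrt d\,2^{-j_i}$. Hence $nh_{\Omega_n,M}^d\le d^{d/2}2^{i+3}=o(\kappa(n))$.

## 7 Conclusions

For a $C^2$ map of a closed manifold and an ergodic measure of positive entropy, a typical orbit covers no more volume at the scale $n^{-1/d}$ than independent sampling does. When the map is onto, neither the approximations of [1] nor any other method based on those samples attains the rates (2). The volume bound is sharp, and the resulting loss cannot be quantified uniformly over all such measures.

Two questions remain open. The measures of Example 4 may be singular, and we do not know whether an absolutely continuous measure of positive entropy forces the full factor $(\log n)^{1/d}$ of random sampling. We have also not treated a trajectory that is observed continuously in time.

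## A Results from Ergodic Theory

Hypothesis (H) is assumed in each statement.

**Theorem 5 (Oseledets, see [20])** *There are numbers $\lambda_1\ge\dots\ge\lambda_d\ge-\infty$ such that, for almost every $x$, the space $T_xM$ has an orthonormal basis $v_1,\dots,v_d$ with $j^{-1}\log|Df^j(x)v_i|\to\lambda_i$. Moreover, $j^{-1}\log\|Df^j(x)\|\to\lambda_1$.*

**Theorem 6 (Pesin [21], and Liu [22] for noninvertible maps)** *If $\mu$ is absolutely continuous, then $\mathfrak h=\sum_i\lambda_i^+$, where $\lambda^+=\max(\lambda,0)$.*

**Theorem 7 (Brin and Katok [23])** *Let $\mathcal B_n(x,a)=\{x'\in M:|f^k(x')-f^k(x)|<a\text{ for }0\le k<n\}$. For almost every $x$,*

$$\lim_{a\to0}\liminf_{n\to\infty}-\frac1n\log\mu(\mathcal B_n(x,a))=\mathfrak h.$$

**Theorem 8 (Ornstein and Weiss [24], see also [25, Section II.5])** *Let $\mathcal P$ be a finite measurable partition. Let $R_i(x)$ be the least $j\ge1$ such that $x$ and $f^j(x)$ have the same $\mathcal P$-itinerary of length $i$. Then $i^{-1}\log R_i(x)\to h_\mu(f,\mathcal P)$ for almost every $x$.*
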